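# The transportation set with one integer variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the transportation problem in which the flow on one designated arc must be an integer multiple of a given capacity. The convex hull of this set is described by residual capacity inequalities, and one maximum flow computation separates over it. We show that it nevertheless has no small linear or semidefinite formulation in general. For every fixed $\gamma>0$ and every sufficiently large power of two $N$, we construct an instance of encoding size polynomial in $\log N$ in which the integer variable takes $N$ values. Every semidefinite relaxation of this instance of size at most $N^{1-\gamma}$ underestimates the optimal value by a factor greater than $N$ for some non-negative cost vector. The size bound is exponential in a fixed power of the number of nodes. Up to the exponent $\gamma$, it matches the disjunctive formulation that lists all values of the integer variable.

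## 1 Introduction

Let $V^+$ be a set of sources and $V^-$ a set of sinks, with positive integer supplies and demands $b_v$ of equal total. The associated transportation polytope is

$$T=\Big\{x\in\mathbb R_+^{V^+\times V^-} : \sum_{v} x_{uv}=b_u\ \ (u\in V^+),\quad \sum_{u} x_{uv}=b_v\ \ (v\in V^-)\Big\}.$$

Given a source $s$, a sink $t$ and a positive integer $C$, we consider

$$S=\{(x,y)\in T\times\mathbb Z : x_{st}=Cy\}.$$

We write $m$ for the number of nodes. After $x$ is divided by $C$, this is a totally unimodular system with a single integrality requirement.

With two sources, $S$ is an equality version of the continuous knapsack set of Dash, Günlük and Wolsey [6] with one integer variable. That set models a design arc in isolation, and $S$ puts the arc back into a network. The authors of [6] obtain an exponentially large description of their hull for two integer variables, and they ask for a practical alternative to the ellipsoid method. A compact extended formulation would be the most convenient one. We show that inside a network no such formulation exists in general, even with one commodity, one design arc and one facility type.

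A *semidefinite relaxation of size $r$* is a set $Q\supseteq S$ that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Linear extended formulations with $r$ inequalities are a special case. Our main result, Theorem 6.1, is the following. Fix $\gamma>0$ and let $N=2^L$ be sufficiently large. There is an instance with polynomially many nodes in $L$, data of $O(L)$ bits and $y\in\{0,\dots,N-1\}$, such that every semidefinite relaxation $Q$ of size at most $N^{1-\gamma}$ satisfies

$$\inf_{(x,y)\in Q} px\;<\;\frac1N\,\min_{(x,y)\in S} px\qquad\text{for some } p\ge 0 .$$

In Section 2 we describe *conv*$(S)$, and in Section 3 we construct the instances. They have cuts indexed by a value $k$ of $y$ and flows indexed by a value $j$. In Section 4 we turn a small relaxation into low-degree matrix polynomials $F_{kj}$ whose squared norms approximate the slacks. In Section 5 we find averages of these polynomials that are large when $k=j$ and small when $k<j$. Section 6 derives the size bound from this triangular structure.

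### 1.1 Related Literature

Magnanti, Mirchandani and Vachani [14] described the single arc set by residual capacity inequalities, and Atamtürk and Rajan [2] separated them. The description was extended to two arbitrary capacities in [6]. Atamtürk [1] described the single-commodity, single-facility cut-set polyhedron, and Di Summa [7] treated dual network systems with one integer variable. Proposition 2.1 is a simple result of the same kind, included for contrast with the lower bound.

Hildebrand, Oertel and Weismantel [11] showed that one integer variable can create exponentially many facets. They noted that a compact extended formulation exists when the variable has polynomial range. Cevallos, Weltge and Zenklusen [5] showed that a fixed number of integer variables can be removed at a cost polynomial in $1/\delta$, if an error of $\delta$ times the range of each objective is allowed. Our error is measured against the optimal value, so the two results are compatible.

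Lower bounds on formulations rest on the factorization theorem of Yannakakis [21] and its extensions [4, 9]. Rothvoß [19] proved an exponential bound for linear formulations of matching. Lee, Raghavendra and Steurer [13] derived semidefinite bounds from low-degree approximations of the factors. Exponential semidefinite bounds have since been obtained by Kothari and Lin [12], by Pelleriti and Pokutta [16], and, for matching, by OpenAI [15]. These works do not bound the size of hulls with a fixed number of integer variables.

We borrow several ideas. Hiding a small problem inside large cells of nodes comes from [15], as summarized in [16]. Section 4 plays the role of the low-degree approximation results in this line of work, and we prove the version we need. Averages with fractional counts go back to Grigoriev [10], and the symmetrization in Lemma 5.2 follows Potechin [17]. The final determinant argument is the one used to bound the eluder dimension of linear functions [20]. The new ingredient is the comparison of different values of $y$ in Sections 5 and 6. Such a comparison is needed because polynomially many values of $y$ always admit a compact formulation.

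## 2 A description of *conv*$(S)$

For a node set $U$, let $d(U)$ be its total demand minus its total supply. Let $\mathrm{in}_U(x)$ and $\mathrm{out}_U(x)$ be the flow entering and leaving $U$ on arcs other than $(s,t)$. If $t\in U$ and $s\notin U$, flow conservation gives

$$\mathrm{in}_U(x)+Cy-\mathrm{out}_U(x)=d(U). \tag{1}$$

Put $\eta_U=\lceil d(U)/C\rceil$ and $r_U=d(U)-C(\eta_U-1)$. Mixed-integer rounding of (1) gives the residual capacity inequality

$$\mathrm{in}_U(x)\ge r_U(\eta_U-y). \tag{2}$$

**Proposition 2.1.** *The set conv$(S)$ is described by $x\in T$, $x_{st}=Cy$ and the inequalities (2). One maximum flow computation separates over it.*

*Proof.* Let $x\in T$ and $x_{st}=Cy$, where $y=k+\lambda$ with $k$ integral and $0<\lambda<1$. Let $d_i(W)$ be the net demand left in a node set $W$ after $Ci$ units are sent on $(s,t)$.

Suppose that, on the other arcs, some flow $x'$ with $0\le x'\le x$ meets the net demands $\lambda d_{k+1}$. Then $x'/\lambda$ and $(x-x')/(1-\lambda)$ extend to points of $S$ with $y=k+1$ and $y=k$, so $(x,y)\in$ *conv*$(S)$. By Gale's theorem [8], such a flow exists exactly when $\mathrm{in}_W(x)\ge\lambda d_{k+1}(W)$ for all $W$. A maximum flow computation finds either $x'$ or a violating set $W$.

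We always have $\mathrm{in}_W(x)\ge\max\{0,(1-\lambda)d_k(W)+\lambda d_{k+1}(W)\}$. A violating set therefore has $d_k(W)<0<d_{k+1}(W)$. Its complement $U$ then contains $t$ but not $s$, and $\eta_U=k+1$. By (1), $\mathrm{in}_W(x)=\mathrm{in}_U(x)+C\lambda-r_U$, while $d_{k+1}(W)=C-r_U$. Hence the violated condition is (2). □

Optimization over $S$ is also easy. The optimal cost is convex in $y$, so it suffices to solve the linear relaxation and try the two roundings of $y$. If $y$ takes $N$ values, Balas's theorem [3] gives a linear extended formulation of size $O(Nm^2)$.

## 3 The instances

Fix $0<\gamma\le1$ and let $L$ be sufficiently large. Set

$$N=2^L,\qquad C=2^{7L},\qquad H=8L-1,\qquad \ell=6L,\qquad n=L^2 .$$

For $k\in\{0,\dots,N-1\}$, let $k_a$ be the binary digit of $Ck$ in position $a$. Thus $k_a=0$ unless $7L\le a\le H$.

### 3.1 Cells and groups

The nodes other than $s$ and $t$ are arranged in *cells*. Each cell is a source cell or a sink cell, and it has a *level* $a\in\{0,\dots,H\}$ and *weight* $2^a$. The numbers of *ordinary* cells are as follows.

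| level | source cells | sink cells |
|---|---|---|
| $0$ | $n$ | $3n+1$ |
| $0<a<H$ | $2n$ | $3n$ |
| $H$ | $2n$ | $n$ |

Each level $a\ge7L$ has one further source cell $e_a^+$ and one further sink cell $e_a^-$. The total number of cells is $M\le 50L^3$. A *group* is one of the following:

- a *singleton*, consisting of any one cell;
- a *pair of level $a$*, consisting of a source cell and a sink cell of level $a$;
- a *triple of level $a$*, consisting of a source cell of level $a+1$ and two sink cells of level $a$.

Each cell lies in at most $M^2$ groups. In a pair or triple, the source weight equals the sink weight. The ordinary cells split into $n$ pairs of each level, $n$ triples of each level below $H$, and one sink cell of level $0$. Their total sink weight therefore exceeds their total source weight by $1$.

For a constant $0<\beta\le 1$, put

$$D=\lceil \beta L/\log_2L\rceil,\qquad \kappa=L^{\lceil100/\beta\rceil},\qquad q=4(\kappa M^3)^4 .$$

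Finitely many estimates below have the form $L^{O(D)}$. Their implied constants are absolute and do not involve $\beta$, $\kappa$ or $q$. Let $E=L^{c_0D}$, with $c_0\ge1$ an absolute constant, dominate all of them. We choose $\beta=\gamma/(20c_0)$, so that

$$E\le N^{\gamma/10}. \tag{3}$$

We now describe the nodes. The supply of $s$ and the demand of $t$ are both $C(N-1)=\sum_{a=7L}^H2^a$. A source cell $e$ consists of:

- $q+1$ *main rows* of $q$ sources each;
- $q$ *opposite rows* of $q$ sinks each;
- $q-q_e$ *spare* sinks, one of them marked, where $q_e$ is the number of pairs and triples containing $e$.

A sink cell is defined in the same way with sources and sinks exchanged. The supply or demand of every node in a cell is the weight of that cell. The number of nodes is $L^{O(1/\gamma)}$.

### 3.2 Flows and cuts

A *wiring* $\sigma_e$ of a cell $e$ consists of three choices:

1. a main row, called the *port row*;
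2. a bijection from the port row to the set formed by the spare nodes of $e$ and the pairs and triples containing $e$;
3. for $i=1,\dots,q$, a perfect matching between the $i$th remaining main row and the $i$th opposite row.

The node assigned to a pair or triple $g$ is the *port* of $g$ in $e$. The node assigned to the marked spare node is the port of the singleton $\{e\}$.

For a wiring $\sigma$ of all cells and $j\in\{0,\dots,N-1\}$, define a flow $x^{j\sigma}$ as follows. Two matched nodes of a cell serve each other in full, and this includes each spare node and its partner. In every pair or triple, the source port serves the sink ports. There is one exception: if $a\ge7L$ and $j_a=0$, the singleton port of $e_a^+$ ships to $t$, and the marked spare node of $e_a^+$ is served by $s$. Finally, $s$ ships $Cj$ to $t$. All supplies and demands are met, so $(x^{j\sigma},j)\in S$.

A *selection* in a cell consists of one node from each of its $2q+1$ rows. Let $\mathcal E_k$ be the set of all cells except the $e_a^-$ with $k_a=0$. Given selections $z=(z_e)_{e\in\mathcal E_k}$, let $U(k,z)$ consist of $t$ and all selected nodes. Each sink cell in $\mathcal E_k$ adds its weight to the net demand of this set, and each source cell subtracts its weight. Hence

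$$d(U(k,z))=Ck+1 .$$

For $U=U(k,z)$, let $p^{kz}\ge0$ be the cost vector with $p^{kz}x=(C-1)\,\mathrm{in}_U(x)+\mathrm{out}_U(x)$. By (1) and (2), every point of $S$ satisfies

$$p^{kz}x=C\big(\mathrm{in}_U(x)+y-k\big)-1\ \ge\ C-1. \tag{4}$$

For a group $g\ni e$, let $\pi(\sigma_e,g)$ be the following distribution on selections in $e$. Take the port of $g$, together with both ends of an independent uniform edge from each of the $q$ matchings.

An *assignment* $\tau$ of a set of cells gives each cell $e$ a group $\tau_e\ni e$. No agreement between different cells is required. Put $\pi(\sigma,\tau)=\prod_e\pi(\sigma_e,\tau_e)$. A *partial assignment* $\mu$ is an assignment of a subset of the cells, and $|\mu|$ is the size of that subset.

For given $(k,j)$, the *active* cells are the ordinary cells, the $e_a^-$ with $k_a=1$, and the $e_a^+$ with $j_a=1$. A *pattern* $P$ is a partition of the active cells into groups. It defines an assignment $\tau(P)$ of $\mathcal E_k$: an active cell gets its group in $P$, and an inactive $e_a^+$ gets its singleton. Let $b(P)$ be the total weight of the sink singletons in $P$.

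**Lemma 3.1.** *If $P$ is a pattern for $(k,j)$ and $z$ is in the support of $\pi(\sigma,\tau(P))$, then $\mathrm{in}_{U(k,z)}(x^{j\sigma})=b(P)$.*

*Proof.* A selected sink outside a port row is selected together with its supplier. The same holds for the sink ports of the pairs and triples in $P$. Apart from $s$, the suppliers of $t$ are the singleton ports of the inactive cells $e_a^+$, and these are selected. The only other sinks in $U(k,z)$ are the ports of the sink singletons of $P$. They are served by spare nodes, which are never selected. □

## 4 From a relaxation to low-degree polynomials

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_4$ for the Schatten 4-norm, so that $\|R\|_4^2=\|R^{\top}R\|$. Expectations over wirings and selections are uniform unless a distribution is named.

### 4.1 Averaging over cells

**Lemma 4.1.** *Let $f$ map the selections in a cell $e$ to a Euclidean space, with $\mathbb E f=0$. For every group $g\ni e$,*

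$$\mathbb E_{\sigma_e}\big\|\mathbb E_{z\sim\pi(\sigma_e,g)}f(z)\big\|^2\le\frac4q\,\mathbb E\|f\|^2 .$$

*Proof.* The left side equals $\mathbb E\langle f(z),f(z')\rangle$, where $z$ and $z'$ are independent draws for the same random wiring. Condition on the port row and on the set of matchings in which the two draws coincide. The rows are then independent. In each row, the two selected nodes are either equal and uniform, or they form a uniform ordered pair of distinct nodes. On mean-zero functions of that row, these two couplings act as multiplication by $1$ and by $-1/(q-1)$, respectively.

Write $f=\sum_{I\ne\emptyset}f_I$ for the orthogonal decomposition in which $f_I$ depends only on the rows in $I$ and has mean zero in each of them. The conditional expectation of $\langle f(z),f(z')\rangle$ is

$$\sum_I\Big(\frac{-1}{q-1}\Big)^{i(I)}\,\mathbb E\|f_I\|^2,$$

where $i(I)$ counts the rows of $I$ in which the draws differ. In any fixed row the draws agree with probability at most $2/q$. Hence the average coefficient of $\mathbb E\|f_I\|^2$ is at most $2/q+1/(q-1)\le4/q$. □

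We also use an inequality of Powers–Størmer type [18]. For positive semidefinite $X$ and $Y$,

$$\|X-Y\|_4^2\le\|X^2-Y^2\|. \tag{5}$$

Indeed, if $v$ is a unit eigenvector of $X-Y$ with eigenvalue $\lambda$, then $|v^\top(X^2-Y^2)v|=|\lambda|\,v^\top(X+Y)v\ge\lambda^2$. Squaring and summing over an orthonormal eigenbasis gives (5).

**Lemma 4.2.** *Let $\mathcal E$ be a set of cells, and let $A$ map their selections to $r\times r$ positive semidefinite matrices. For each wiring $\sigma$ there are matrices $R_\mu$, indexed by the partial assignments of $\mathcal E$, with $r$ columns and a common number of rows, that have the following properties.*

*(a) For every assignment $\tau$, the matrix $R(\tau)=\sum_{\mu\subseteq\tau}R_\mu$ satisfies*

$$R(\tau)^\top R(\tau)=\mathbb E_{z\sim\pi(\sigma,\tau)}A(z).$$

*(b) The matrix $\mathbf R$ formed by placing all $\kappa^{|\mu|}R_\mu$ side by side satisfies*

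$$\mathbb E_\sigma\|\mathbf R\|_4^4\le(1+1/M)^{4|\mathcal E|}\,\mathbb E\|A\|^2 .$$

*Proof.* We use induction on $|\mathcal E|$. If $\mathcal E$ is empty, take $R_\emptyset=A^{1/2}$.

Otherwise choose $e\in\mathcal E$. For each selection $z_e$, apply the induction hypothesis to $A(z_e,\cdot)$. Fix the wiring of the other cells, let $\mathbf R(z_e)$ be the resulting matrix, and put $\Gamma(z_e)=\mathbf R(z_e)^\top\mathbf R(z_e)$. The function $\Gamma$ does not depend on $\sigma_e$. Define

$$\bar\Gamma=\mathbb E\,\Gamma(z_e),\qquad \Gamma_g=\mathbb E_{z_e\sim\pi(\sigma_e,g)}\Gamma(z_e)\quad(g\ni e).$$

Let $\mathbf R$ consist of $\bar\Gamma^{1/2}$ and the matrices $\kappa(\Gamma_g^{1/2}-\bar\Gamma^{1/2})$, side by side. The column blocks of the first part correspond to the partial assignments that omit $e$. Those of the part for $g$ correspond to the partial assignments that give $g$ to $e$. This defines the matrices $R_\mu$.

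Let $\tau$ give $g$ to $e$, and let $\tau'$ be its restriction to the other cells. Let $Y$ be the block column with block $\kappa^{-|\mu|}I_r$ for $\mu\subseteq\tau'$ and zero blocks elsewhere. Then $R(\tau)=\Gamma_g^{1/2}Y$, so $R(\tau)^\top R(\tau)=Y^\top\Gamma_gY$. By induction, $Y^\top\Gamma(z_e)Y$ is the average of $A(z_e,\cdot)$ under $\pi(\sigma,\tau')$. This proves (a).

By the triangle inequality and (5),

$$\|\mathbf R\|_4\le\|\bar\Gamma\|^{1/2}+\kappa\sum_{g\ni e}\|\Gamma_g-\bar\Gamma\|^{1/2}.$$

Minkowski's inequality and Lemma 4.1, applied to $\Gamma-\bar\Gamma$, give

$$\big(\mathbb E_{\sigma_e}\|\mathbf R\|_4^4\big)^{1/4}\le\big(1+\kappa M^2(4/q)^{1/4}\big)\big(\mathbb E\|\Gamma(z_e)\|^2\big)^{1/4}.$$

The first factor on the right is $1+1/M$, and $\|\Gamma(z_e)\|^2=\|\mathbf R(z_e)\|_4^4$. Taking fourth powers and averaging over the other wirings proves (b). □

### 4.2 Truncating the factors

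We use the factorization theorem in the following form [4, 9]. Let $Q$ be a semidefinite relaxation of size $r_0$. Given finitely many affine functions $f_i$ that are non-negative on $Q$, and finitely many points $v_j\in Q$, there are positive semidefinite matrices $A_i,B_j$ of order $r_0+1$ with $f_i(v_j)=\mathrm{tr}(A_iB_j)$.

We argue by contradiction, and keep the next assumption until the end of Section 6.

**Assumption 4.3.** *There is a semidefinite relaxation $Q$ of size at most $N^{1-\gamma}$ on which $p^{kz}x\ge(C-1)/N$ holds for all $k$ and $z$.*

**Lemma 4.4.** *For some $r\le N^{1-\gamma}+1$, there are matrices $R_{k\mu}$ with $r$ columns and operator norm at most $2^{5L}$, and $r\times r$ matrices $Z_j$ with $\|Z_j\|\le2^{2L}$, such that*

$$F_{kj}(P)=\sum_{\mu\subseteq\tau(P),\ |\mu|\le D}R_{k\mu}Z_j$$

*satisfies, for all $k,j$ and all patterns $P$ for $(k,j)$,*

$$\Big|\,\|F_{kj}(P)\|^2-\big(b(P)+j-k-1/N\big)\Big|\le2^{-30L}. \tag{6}$$

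*Proof.* The functions $(p^{kz}x+1)/C-1/N$ are non-negative on $Q$. By (4) and the factorization theorem,

$$\mathrm{in}_{U(k,z)}(x^{j\sigma})+j-k-1/N=\mathrm{tr}\big(A_k(z)B_{j\sigma}\big)$$

with positive semidefinite factors. These numbers are at most $2^{9L}$. Restrict all factors to the range of $\mathbb E_{j,\sigma}B_{j\sigma}$, and let $r$ be its dimension. After a change of basis, this average is the identity. Then $\|A_k(z)\|\le\mathrm{tr}\,A_k(z)\le2^{9L}$.

Apply Lemma 4.2 to each $A_k$ on $\mathcal E_k$. By Markov's inequality, some wiring $\sigma$ satisfies both

$$\sum_k\|\mathbf R_k\|_4^4\le3\cdot 3^4N\,2^{18L}\le2^{20L}\qquad\text{and}\qquad\sum_j\mathrm{tr}\,B_{j\sigma}\le3Nr.$$

Fix this wiring and put $Z_j=B_{j\sigma}^{1/2}$. Then $\|Z_j\|\le2^{2L}$, and $R_{k\mu}$ has operator norm at most $2^{5L}\kappa^{-|\mu|}$. By Lemmas 3.1 and 4.2(a),

$$\|R_k(\tau(P))Z_j\|^2=b(P)+j-k-1/N\le 2^{9L}.$$

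There are at most $M^{3i}$ partial assignments of size $i$, and $\kappa\ge4M^6$. The terms with $|\mu|>D$ therefore have total norm at most

$$2^{7L}\sum_{i>D}(M^3/\kappa)^i\le2^{7L}\kappa^{-D/2}\le2^{-43L}.$$

Dropping these terms gives (6). □

## 5 Averages with fractional counts

### 5.1 Definition and interpolation

Fix $(k,j)$. A *class* is the set of active source cells, or of active sink cells, of one level. Every class has at least $n$ cells. The *kind* of a group is its level together with its shape: source singleton, sink singleton, pair or triple.

The *count vector* $c$ of a pattern lists its numbers of pairs and triples of each level. The numbers of singletons are affine functions of $c$. We write $c_\nu$ for the count of any kind $\nu$, and use the same affine functions for real $c$.

A *partial pattern* $G$ is a set of disjoint groups of active cells, and $1_G(P)$ indicates that $G\subseteq P$. A function on patterns has *degree at most $i$* if it is a combination, possibly with matrix coefficients, of functions $1_G$ with $|G|\le i$. Thus $F_{kj}$ has degree at most $D$, and $\|F_{kj}\|^2$ has degree at most $2D$.

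Let $|G|\le3D$, and let $P$ be uniform among the patterns with count vector $c$ that contain $G$, assuming there are any. Let $G'$ be a partial pattern of at most $2D$ groups that shares no cell with $G$. Counting partitions gives

$$\Pr[G'\subseteq P]=2^{\theta}\,\frac{\prod_\nu(c_\nu-s_\nu)_{s'_\nu}}{\prod_\omega(n_\omega-t_\omega)_{t'_\omega}} . \tag{7}$$

Here $(x)_i$ is the falling factorial and $\theta$ is the number of triples in $G'$. The numbers $s_\nu,s'_\nu$ count the groups of kind $\nu$ in $G,G'$. The class $\omega$ has $n_\omega$ cells, of which $G$ and $G'$ cover $t_\omega$ and $t'_\omega$. For a general $G'$, first delete the groups it shares with $G$. If it still meets a cell of $G$, the probability is zero.

The denominator in (7) does not depend on $c$. So if $f$ has degree at most $i\le2D$, its average over these patterns is a polynomial in $c$ of degree at most $i$. We denote this polynomial by $\Lambda_c[f\mid G]$, or by $\Lambda_c[f]$ if $G$ is empty, and we evaluate it at real vectors $c$. It is uniquely determined, because every integer vector with entries in $[3D,8D]$ is the count vector of a pattern containing $G$.

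**Lemma 5.1.** *Let $\phi$ be a polynomial of degree at most $i\le2D$ in at most $16L$ variables, with values in a normed space. Suppose that $\|\phi\|\le K$ on a grid $c^0+\{0,\dots,i\}^{\dim}$. Then $\|\phi(c)\|\le EK$ whenever $\|c-c^0\|_\infty\le2n$.*

*Proof.* Newton's formula writes $\phi(c)$ as the sum, over multi-indices $\alpha$ with $|\alpha|\le i$, of the $\alpha$th forward difference at $c^0$ times $\prod_u\binom{c_u-c^0_u}{\alpha_u}$. There are at most $(16L+1)^i$ terms, and each has norm at most $2^iK(2n+1)^i$. The total is $L^{O(D)}K$. □

We use count vectors that have no sink singletons. For $\rho\in\mathbb R^{\{0,\dots,H-1\}}$, with $\rho_{-1}=\rho_H=0$, let $c(\rho)$ have

$$n+\rho_a\ \text{ triples of level }a<H,\qquad n+k_a+[a=0]-2\rho_a\ \text{ pairs of level }a\le H.$$

Square brackets denote indicators. All sink singleton counts are then zero, and the number of source singletons of level $a$ is

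$$\chi_a=j_a-k_a-[a=0]+2\rho_a-\rho_{a-1}. \tag{8}$$

Let $w$ be the integer with $6L\le2^w<12L$. For $k\le j$ define

$$\Delta_a=\Big\lfloor\frac{Cj}{2^a}\Big\rfloor-\Big\lfloor\frac{Ck}{2^a}\Big\rfloor,\qquad \rho^{kj}_a=(\Delta_{a+1}\bmod2^w)+[a<\ell]\,2^{-a-1}. \tag{9}$$

We write $\Lambda^{kj}$ for $\Lambda_c$ at $c=c(\rho^{kj})$. A partial pattern is *admissible* if it has at most $3D$ groups and all its singletons are source cells of level $\ell$.

### 5.2 The case $k=j$

**Lemma 5.2.** *For every $k$ there is an admissible partial pattern $G$ for $(k,k)$ with*

$$\big\|\Lambda^{kk}[F_{kk}\mid G]\big\|^2\ge N^5/E .$$

*Proof.* Write $\Lambda=\Lambda^{kk}$, $F=F_{kk}$ and $\epsilon=2^{-\ell}=N^{-6}$. There are no sink singletons, so $\Lambda[b]=0$. Apply Lemma 5.1 to the polynomial $\Lambda_c[\,\|F\|^2-b+1/N\,]$. By (6) and (3),

$$\Lambda[\,\|F\|^2]\le-1/N+2^{-30L}E\le-1/(2N). \tag{10}$$

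We show that $\Lambda$ can be this negative only if one of the conditional averages is large.

By (8) and (9), $\chi_\ell=-\epsilon$ and $\chi_a=0$ for all other $a$. Consider formula (7) for $\Lambda[1_G]$, which is equally valid for all $|G|\le3D$. It vanishes unless $G$ is admissible. Each pair or triple contributes a factor in $(0,1]$, since it puts at most $2(n+2)$ in the numerator and at least $(n/2)^2$ in the denominator. If $G$ has $i\ge1$ singletons, they contribute $(-\epsilon)_i$ divided by a number that is at least $i!$, and $|(-\epsilon)_i|\le\epsilon\, i!$. Thus, for $|G|\le 3D$,

$$\Lambda[1_G]\ge-\epsilon,\qquad\text{and }\Lambda[1_G]=0\text{ if }G\text{ is not admissible}. \tag{11}$$

The permutations of the active cells that preserve the classes act on patterns and on partial patterns. For a set $I$ of at most $3D$ active cells, let $\Pi_I$ denote averaging over those permutations that fix every cell of $I$. If $f$ has degree at most $D$ and $\Pi_If=f$, then

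$$\Lambda_c[\,\|f\|^2]=\sum_G\Lambda_c[1_G]\;\big\|\Lambda_c[f\mid G]\big\|^2 . \tag{12}$$

Here $G$ ranges over the partial patterns that cover $I$ and all of whose groups meet $I$.

To prove (12), first let $c$ be integral with entries in $[3D,8D]$. Each pattern contains exactly one such $G$. The permutations fixing the cells of $G$ act transitively on the patterns with count vector $c$ that contain $G$, so $f$ is constant on them. This gives (12) for these $c$. Both sides are polynomials of degree at most $5D$, so (12) holds for all real $c$.

Let $\Pi=\sum_{|I|\le3D}\Pi_I$. Consider the Euclidean space with an orthonormal basis indexed by the partial patterns of at most $D$ groups. On this space each $\Pi_I$ is an orthogonal projection, and each basis vector is fixed by some $\Pi_I$. Hence $\Pi$ is symmetric with all eigenvalues at least $1$. The map $G\mapsto1_G$ commutes with the permutations. Working entry by entry, we can therefore write $F=\sum_\lambda F_\lambda$, where the $F_\lambda$ have degree at most $D$ and $\Pi F_\lambda=\lambda F_\lambda$ for distinct $\lambda\ge1$. Put $F'=\sum_\lambda\lambda^{-1/2}F_\lambda$.

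The symmetric bilinear form $(f,f')\mapsto\Lambda[\langle f,f'\rangle]$ is invariant under the permutations. Each $\Pi_I$ is thus self-adjoint for this form, and the $F_\lambda$ are mutually orthogonal for it. Consequently,

$$\Lambda[\,\|F\|^2]=\Lambda[\langle F',\Pi F'\rangle]=\sum_I\Lambda[\,\|\Pi_IF'\|^2]. \tag{13}$$

Let $\Psi f$ be the list of the matrices $\Lambda[f\mid G]$ over all admissible $G$. The map $\Psi$ commutes with the permutations, which act orthogonally on such lists. The $\Psi F_\lambda$ therefore lie in mutually orthogonal eigenspaces of $\Pi$, and

$$\|\Psi\Pi_IF'\|\le\|\Psi F'\|\le\|\Psi F\|.$$

By (11) and (12), each term of the last sum in (13) is at least $-\epsilon\|\Psi F\|^2$. There are $L^{O(D)}$ sets $I$ and $L^{O(D)}$ admissible partial patterns. With (10), this gives

$$\frac1N\le\epsilon\,L^{O(D)}\max_{G\text{ admissible}}\big\|\Lambda[F\mid G]\big\|^2 ,$$

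which proves the claim. □

### 5.3 The case $k<j$

When $k<j$, the active cells have surplus supply. There are then enough patterns without sink singletons to interpolate from.

**Lemma 5.3.** *If $k<j$ and $G$ is an admissible partial pattern for $(k,j)$, then*

$$\big\|\Lambda^{kj}[F_{kj}\mid G]\big\|\le E\sqrt N .$$

*Proof.* We have $\Delta_a\ge0$, $\Delta_{H+1}=0$ and $j_a-k_a=\Delta_a-2\Delta_{a+1}$. Let $h$ be the largest index with $\Delta_h\ge2^w$. Since $\Delta_{\ell+1}\ge2^{L-1}$, we have $\ell<h\le H$. For $h\le a<H$, formula (9) gives $\rho_a^{kj}=\Delta_{a+1}$.

Keep these coordinates fixed, and let $\rho_0,\dots,\rho_{h-1}$ be arbitrary integers in $[5D,6D]$. By (8),

$$\chi_a=0\ \ (a>h),\qquad\chi_h=\Delta_h-\rho_{h-1}\ge0,\qquad\chi_a\ge4D-1\ge3D\ \ (a<h).$$

All pair and triple counts are integers and are at least $n-24L\ge3D$. As $\ell<h$, there are patterns with count vector $c(\rho)$ that contain $G$. Each has $b(P)=0$, so (6) gives $\|F_{kj}(P)\|^2\le N$.

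Thus $\Lambda_{c(\rho)}[F_{kj}\mid G]$, viewed as a polynomial of degree at most $D$ in $\rho_0,\dots,\rho_{h-1}$, has norm at most $\sqrt N$ on $\{5D,\dots,6D\}^h$. The coordinates of $\rho^{kj}$ lie in $[0,12L]$, so Lemma 5.1 gives the result. □

## 6 The lower bound

**Theorem 6.1.** *Fix $0<\gamma\le1$. For every sufficiently large $L$, with $N=2^L$, there is an instance of $S$ with $L^{O(1/\gamma)}$ nodes and integer data less than $2^{8L}$, in which $y$ takes exactly the values $0,\dots,N-1$, and which has the following property. For every semidefinite relaxation $Q$ of size at most $N^{1-\gamma}$, there is a non-negative integer vector $p$ with*

$$\min_{(x,y)\in S}px>0\qquad\text{and}\qquad\inf_{(x,y)\in Q}px<\frac1N\min_{(x,y)\in S}px .$$

*Proof.* Take the instance of Section 3. By (4), it suffices to refute Assumption 4.3.

There are at most $E$ sets of at most $3D$ groups. Hence one partial pattern $G$ satisfies Lemma 5.2 for all $k$ in some set $\mathcal K$ with $|\mathcal K|\ge N/E$. The cells of $G$ are active for $(k,j)$ whenever $k,j\in\mathcal K$, because the activity of a cell depends only on $k$ or only on $j$. For $k\le j$ in $\mathcal K$, put

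$$\Phi_{kj}=\Lambda^{kj}[F_{kj}\mid G]=\sum_{|\mu|\le D}\alpha_\mu(k,j)\,R_{k\mu}Z_j ,$$

where $\alpha_\mu(k,j)$ is the value of $\Lambda^{kj}[\,\cdot\mid G]$ on the indicator of $\mu\subseteq\tau(P)$. Terms in which $\mu$ assigns a cell outside $\mathcal E_k$ are taken to be zero.

We first show that each coefficient depends on few digits of $j$. The groups occurring in $\mu$ have cells on at most $2D$ levels. The indicator of $\mu\subseteq\tau(P)$ is either zero or of the form $1_{G'}$, with $G'$ made of these groups. For fixed $k$, the digits $j_a$ on these levels determine which case occurs, and they determine $G'$. Formula (7) then involves only the class sizes and counts on these levels. By (8) and (9), those on level $a$ depend on $j$ only through $j_a,\dots,j_{a+w}$.

Hence $\alpha_\mu(k,j)=\hat\alpha_\mu(k,\zeta_\mu(j))$, where $\zeta_\mu(j)$ lists at most $2D(w+1)$ digits of $Cj$, in positions determined by $\mu$. Set $\hat\alpha_\mu(k,\zeta)=0$ if $\zeta$ arises from no $j\ge k$ in $\mathcal K$. Since $2^w<12L$, there are at most $E$ pairs $(\mu,\zeta)$. By (7), $|\hat\alpha_\mu|\le E$.

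The matrix $\Phi_{kk}$ has $r\le N$ columns. By Lemma 5.2, there are unit vectors $\xi_k,\xi'_k$ with $(\xi_k^\top\Phi_{kk}\xi'_k)^2\ge N^4/E$. Define vectors $u_k$ and $v_j$, with one block of length $r$ for each pair $(\mu,\zeta)$, by

$$u_k(\mu,\zeta)=\hat\alpha_\mu(k,\zeta)\,R_{k\mu}^\top\xi_k,\qquad v_j(\mu,\zeta)=[\zeta=\zeta_\mu(j)]\,Z_j\xi'_j .$$

They have dimension at most $rE$ and squared norm at most $2^{12L}$. For $k\le j$ we have $\langle u_k,v_j\rangle=\xi_k^\top\Phi_{kj}\xi'_j$. With Lemma 5.3, this gives

$$\langle u_k,v_k\rangle^2\ge N^4/E,\qquad\langle u_k,v_j\rangle^2\le NE^2\quad(k<j).$$

For $k\in\mathcal K$ let

$$W_k=2^{-12L}I+\sum_{j\in\mathcal K,\ j>k}v_jv_j^\top .$$

By (3),

$$u_k^\top W_ku_k\le1+N^2E^2\le\langle u_k,v_k\rangle^2 .$$

The Cauchy–Schwarz inequality now gives $v_k^\top W_k^{-1}v_k\ge1$, and so $\det(W_k+v_kv_k^\top)\ge2\det W_k$.

Starting from $2^{-12L}I$, add the matrices $v_kv_k^\top$ in decreasing order of $k$. The determinant at least doubles at each of the $|\mathcal K|$ steps. Each eigenvalue grows in total by a factor of at most $1+N2^{24L}\le2^{26L}$. Hence

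$$N/E\le|\mathcal K|\le26L\,rE .$$

By (3), $r\ge N^{1-\gamma/5}/(26L)$. For large $L$ this contradicts $r\le N^{1-\gamma}+1$. □

## 7 Concluding Remarks

For the instances of Theorem 6.1, the disjunctive formulation is linear and exact, and it has size $N$ times a polynomial in $\log N$. In the worst case, therefore, neither semidefinite constraints nor an error factor of $N$ can save a fixed power of $N$ over listing all values of $y$. The size bound for exact formulations carries over to three familiar sets.

**Corollary 7.1.** *There is a constant $\delta>0$ such that, for infinitely many $m$, each of the following has an instance with $O(m)$ nodes and data of polynomial encoding size whose convex hull has no linear or semidefinite extended formulation of size less than $2^{m^\delta}$:*

*(a) the transportation problem with one design arc, $\{(x,y)\in T\times\mathbb Z: x_{st}\le Cy\}$;*

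*(b) the non-negative integer matrices with given row and column sums in which one given entry is divisible by $C$;*

*(c) the flows of integer value from one source to one sink in a network with rational capacities.*

*Proof.* Take $\gamma=1/2$ in Theorem 6.1. Then $m$ is polynomial in $L$, and *conv*$(S)$ needs size greater than $2^{L/2}$.

In (a), *conv*$(S)$ is the face $x_{st}=Cy$. In (b), the hull is *conv*$(S)$ with $y$ eliminated, because fixing $y$ leaves an integral polytope.

For (c), delete the arc $(s,t)$ and give every other arc a capacity equal to the total supply. Join a new source to each $u\in V^+$ with capacity $b_u$, and join each $v\in V^-$ to a new sink with capacity $b_v$. Add a direct arc between the two new nodes so that the capacity leaving the new source is a multiple of $C$. Consider the hull of the flows whose value is a multiple of $C$, and its face on which all new arcs are saturated except the arc into $s$ and the arc out of $t$. The common slack of these two arcs plays the role of $x_{st}$, so this face is affinely isomorphic to *conv*$(S)$. Dividing all capacities by $C$ gives (c). □

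The exponent $\delta$ that follows from our parameters is very small, and we have not tried to improve it. Large supplies and demands are unavoidable, because polynomially bounded data give $y$ a polynomial range.

The construction needs many sources and many sinks, so it gives no lower bound for the continuous knapsack set itself. It would be interesting to know which classes of networks admit compact formulations with one design arc, and whether the bound can be raised to $2^{\Omega(m)}$.
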